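# When Does the Limited Memory BFGS Projection Method for Monotone Equations Need Cautious Updates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited memory BFGS projection method of Zhou and Li discards secant pairs of small curvature. We determine when this safeguard can be removed for solvable Lipschitz continuous monotone equations, the matrices being built from the identity and the last $m$ pairs. For $m=1$ it can always be removed, and the smallest residual after $k$ iterations is $O(k^{-1/2})$. For every finite $m\ge2$ there is a strictly monotone equation in $R^3$ on which the method without the safeguard converges to a point that is not a solution. For finite $m$, no failure is possible in the plane or for cocoercive maps, which include symmetric equations. With unlimited memory, the method converges for all strictly monotone maps and all cocoercive maps.

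## 1. Introduction

We are concerned with the equation
$$F(x)=0, \tag{1.1}$$
where $F:R^n\to R^n$ satisfies
$$\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad \|F(x)-F(x')\|\le L\|x-x'\|,\qquad \forall x,x'\in R^n. \tag{1.2}$$
The map is *strictly monotone* if the first inequality is strict for $x\ne x'$. It is *cocoercive* if, for some $M>0$,
$$\|F(x)-F(x')\|^2\le M\langle F(x)-F(x'),x-x'\rangle,\qquad \forall x,x'. \tag{1.3}$$
A Lipschitz continuous gradient of a convex function is cocoercive [2]. Hence so is every continuously differentiable map that satisfies (1.2) and has a symmetric Jacobian.

For smooth minimization, the unmodified BFGS method with Wolfe line search converges on convex functions with bounded level sets [12]. Its limited memory version (L-BFGS) [11] converges on uniformly convex functions [9]. Counterexamples are known for BFGS-type methods on nonconvex functions [4, 5], and for scaled memoryless BFGS on nonsmooth convex functions [1]. A common remedy is the cautious rule of Li and Fukushima [8], which skips some updates. A recent form of it, with thresholds that vanish with the gradient, is due to Mannel [10].

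For (1.1), Zhou and Li [16] used L-BFGS directions in the hyperplane projection scheme of Solodov and Svaiter [14]. They keep a pair $(s,y)$ only if $y^Ts\ge\epsilon\|s\|^2$. This bounds the matrices and their inverses, and their convergence proof rests on these bounds. Later methods alter the update in other ways: by adding a multiple of $s$ to $y$ [17], by scaling its terms [15], or by replacing it with an online learning procedure [6]. On the basis of their experiments, Zhou and Li also suggested that L-BFGS is better suited to symmetric equations.

We ask whether the method of [16] needs its safeguard, and whether symmetry plays a part in the answer. We know of no earlier study of this question. The arguments of [9, 12] do not apply, because the step on which the secant pair is measured is not parallel to the search direction.

Call the method *unmodified* if it keeps every pair with $y^Ts>0$. Assume that (1.2) holds, that (1.1) is solvable, and that each matrix is built from the identity and the last $m$ iterations. We prove the following for the unmodified method.

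| $F$ | $m=1$ | $2\le m<\infty$ | $m=\infty$ |
|---|---|---|---|
| cocoercive | converges | converges | converges |
| strictly monotone | converges | can fail if and only if $n\ge3$ | converges |
| monotone | converges | can fail if and only if $n\ge3$ | not settled here |

Thus the question is answered for every finite memory, which is the setting of [16]. The dependence on the memory is not monotone. For each finite $m\ge2$ there is an equation that is solved when one pair is stored, and when all pairs are stored, but not when $m$ pairs are stored.

Section 2 gives the algorithm, Section 3 the convergence theorems, and Section 4 the counterexample.

## 2. Algorithm

Write $g_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Each pair $(s_j,y_j)$ is either accepted or rejected, and only pairs with $y_j^Ts_j>0$ may be accepted. For an accepted pair, let
$$U_j(H)=V_j^THV_j+\frac{s_js_j^T}{y_j^Ts_j},\qquad V_j=I-\frac{y_js_j^T}{y_j^Ts_j}. \tag{2.1}$$
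For a rejected pair, let $U_j(H)=H$. Define
$$H_{i,i}=I,\qquad H_{i,j+1}=U_j(H_{i,j})\quad(j\ge i),\qquad i(k)=\max\{0,k-m\}.$$

**Algorithm 1.**

**Step 0:** Choose $x_0\in R^n$, $m\in\{1,2,\dots\}\cup\{\infty\}$ and $\beta,\sigma\in(0,1)$. Set $k:=0$.

**Step 1:** If $g_k=0$, stop. Otherwise put $H_k=H_{i(k),k}$ and $d_k=-H_kg_k$.

**Step 2:** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{2.2}$$
Put $z_k=x_k+\alpha_kd_k$ and $h_k=F(z_k)$.

**Step 3:** Put
$$x_{k+1}=x_k-\frac{\langle h_k,x_k-z_k\rangle}{\|h_k\|^2}h_k. \tag{2.3}$$

**Step 4:** Accept or reject $(s_k,y_k)$. Set $k:=k+1$ and return to Step 1.

**Remarks.**

(i) For finite $m$ and the acceptance rule $y_k^Ts_k\ge\epsilon\|s_k\|^2$, this is the method of [16] with the usual choice of the most recent pairs. The results of Section 3 hold for every acceptance rule.

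(ii) All the matrices are symmetric positive definite. Hence Step 2 terminates, $h_k\ne0$ and $s_k\ne0$. For an accepted pair, the standard properties of the BFGS formula give
$$U_j(H)y_j=s_j,\qquad U_j(H)^{-1}\preceq H^{-1}+\frac{y_jy_j^T}{y_j^Ts_j}. \tag{2.4}$$

(iii) Put $\|v\|_H=(v^THv)^{1/2}$. By (2.1),
$$\|v\|_{U_j(H)}=\|v\|_H\quad\text{whenever } v\perp s_j. \tag{2.5}$$
By (2.3), a very short step $s_j$ is almost parallel to the residual, whatever $d_j$ may be. These two facts will replace the matrix bounds of [16].

## 3. Convergence Property

Throughout this section, (1.2) holds and (1.1) has a solution. We say that the algorithm *converges* if it stops at a solution or if $\{x_k\}$ tends to a solution. Otherwise it *fails*. Put
$$r_k=\|z_k-x_k\|,\quad u_k=\frac{g_k}{\|g_k\|},\quad w_k=\frac{h_k}{\|h_k\|}=-\frac{s_k}{\|s_k\|},\quad q_k=\|u_k\|_{H_k},\quad c_k=\frac{q_k^2}{\|H_ku_k\|}.$$
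Thus $c_k$ is the cosine of the angle between $d_k$ and $-g_k$. The first lemma collects standard estimates for projection methods, cf. [14, 16].

**Lemma 3.1.** *For every solution $\bar x$, we have $\langle w_k,z_k-\bar x\rangle\ge0$ and*
$$\|x_{k+1}-\bar x\|^2=\|x_k-\bar x\|^2-\|s_k\|^2-2\|s_k\|\langle w_k,z_k-\bar x\rangle. \tag{3.1}$$
*Moreover,*
$$\|s_k\|\ge\sigma r_k^2/\|h_k\|,\qquad \|x_{k+1}-z_k\|\le r_k, \tag{3.2}$$
$$\min\Big\{q_k^2,\frac{\beta c_k}{L+\sigma}\Big\}\le\frac{r_k}{\|g_k\|}\le\frac1\sigma. \tag{3.3}$$
*If $\liminf\|g_k\|=0$, the algorithm converges.*

*Proof.* The first claim follows from monotonicity. Since $\|s_k\|=\langle w_k,x_k-z_k\rangle$, expanding the square gives (3.1). By (2.2) and monotonicity,
$$\sigma r_k^2\le\langle h_k,x_k-z_k\rangle\le\langle g_k,x_k-z_k\rangle\le\|g_k\|r_k.$$
This gives the first part of (3.2) and the upper bound in (3.3). The second part of (3.2) holds because $x_{k+1}$ is the projection of $x_k$ onto a hyperplane through $z_k$.

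If $\alpha_k=1$, then $r_k=\|H_kg_k\|\ge q_k^2\|g_k\|$. Otherwise $\alpha_k/\beta$ violates (2.2), and so $c_k\|g_k\|-Lr_k/\beta<\sigma r_k/\beta$. This proves (3.3).

By (3.1), $\{x_k\}$ is bounded. If $\liminf\|g_k\|=0$, some accumulation point is a solution. Applying (3.1) to that point shows that the whole sequence tends to it. ∎

**Theorem 3.2.** *If $m=1$, Algorithm 1 converges. If it performs at least $2N$ iterations, then for every solution $\bar x$,*
$$\min_{k<2N}\|F(x_k)\|\le\frac{2\|x_0-\bar x\|}{\sigma\tau^2\sqrt N},\qquad\text{where }\ \tau=\frac{\beta}{4(1+L)(1+\sqrt L)}. \tag{3.4}$$

*Proof.* Call $k$ good if $r_k\ge\tau\|g_k\|$. We show that if $k$ is not good, then $k+1$ is good. If the pair $(s_k,y_k)$ is rejected, then $q_{k+1}=c_{k+1}=1$, and the claim follows from (3.3).

Suppose that the pair is accepted. Since $Lr_k\le\|g_k\|/4$, we have $\|h_k\|\ge3\|g_k\|/4$, and (3.2) gives $\|g_{k+1}-h_k\|\le\|h_k\|/3$. So $g_{k+1}$ is a positive multiple of a vector $g=w_k+b$ with $b\perp w_k$ and $\|b\|\le1$.

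Let $a=y_k^Ts_k/\|s_k\|^2\in(0,L]$, and write $y_k=-a\|s_k\|(w_k+f)$ with $f\perp w_k$. Then $V_k=I-(w_k+f)w_k^T$. With $p=V_kg=b-f$, we find
$$Q:=g^TH_{k+1}g=\|p\|^2+\frac1a,\qquad H_{k+1}g=p+(Q-\langle b,p\rangle)w_k.$$
Now $Q\ge1/L$ and $Q\ge2\|p\|/\sqrt L$. Hence $\|H_{k+1}g\|\le(1+\sqrt L)Q$. As $\|g\|^2\le2$, we obtain
$$q_{k+1}^2\ge\frac1{2L},\qquad c_{k+1}\ge\frac1{2(1+\sqrt L)}.$$
By (3.3), $k+1$ is good.

Consequently at least $N$ indices $k<2N$ are good. For each of them, (3.2) gives
$$\|s_k\|\ge\frac{\sigma r_k^2}{\|g_k\|+Lr_k}\ge\frac{\sigma\tau^2}{1+L\tau}\|g_k\|\ge\frac{\sigma\tau^2}{2}\|g_k\|.$$
Since $\sum\|s_k\|^2\le\|x_0-\bar x\|^2$ by (3.1), we get (3.4). Convergence follows from Lemma 3.1. ∎

For larger memories we follow the size of the matrices on the hyperplane orthogonal to the residual. Put
$$q_{i,j}=\|u_j\|_{H_{i,j}},\qquad \mu_{i,j}=\max\{\|v\|_{H_{i,j}}: v\perp u_j,\ \|v\|\le1\},\qquad \mu_k=\mu_{i(k),k}.$$
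Below, $C$ denotes positive constants that may depend on the run but not on the indices.

**Lemma 3.3.** *Suppose that Algorithm 1 fails. Then $\{z_k\}$ is bounded, $\|g_k\|$ and $\|h_k\|$ are bounded above and away from zero, and*
$$r_k^2\le C\|s_k\|\to0,\qquad \|w_k-u_k\|+\|w_k-u_{k+1}\|\le Cr_k. \tag{3.5}$$
*For all large $j$ and all $i\le j$,*
$$\mu_{i,j+1}\le(1+Cr_j^2)\mu_{i,j}+Cr_j(q_{i,j}+q_{i,j+1}). \tag{3.6}$$
*If in addition $m<\infty$ or $\sum\|s_k\|<\infty$, then for all large $k$,*
$$c_k\le Cr_k,\qquad 1/C\le q_k\le Cr_k\mu_k. \tag{3.7}$$

*Proof.* By Lemma 3.1, $\{x_k\}$ and $\{z_k\}$ are bounded, $\inf\|g_k\|>0$, and $r_k^2\le C\|s_k\|\to0$. Both $\|h_k-g_k\|$ and $\|h_k-g_{k+1}\|$ are at most $Lr_k$. The claims up to (3.5) follow.

To prove (3.6), take $v\perp u_{j+1}$ with $\|v\|\le1$, and put
$$\theta=\frac{\langle v,w_j\rangle}{\langle u_{j+1},w_j\rangle},\qquad v'=v-\theta u_{j+1}.$$
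Then $v'\perp s_j$. For large $j$, (3.5) gives $|\theta|\le Cr_j$, $\|v'\|\le1+Cr_j^2$ and $|\langle v',u_j\rangle|\le Cr_j$. By (2.5),
$$\|v\|_{H_{i,j+1}}\le\|v'\|_{H_{i,j}}+|\theta|q_{i,j+1}\le\|v'\|\mu_{i,j}+|\langle v',u_j\rangle|q_{i,j}+|\theta|q_{i,j+1},$$
which yields (3.6).

Next we bound $q_k$ from below. If no pair with index in $[i(k),k)$ is accepted, then $q_k=1$. Otherwise let $j(k)$ be the last accepted index in this range. By (2.1), $q_k^2\ge\langle w_{j(k)},u_k\rangle^2/L$. If $m<\infty$, then $\|w_{j(k)}-u_k\|\to0$ by (3.5). If $m=\infty$ and $\sum\|s_k\|<\infty$, then $u_k$ and $w_k$ have a common limit. In that case either $j(k)\to\infty$, with the same conclusion, or $H_k$ is eventually constant. In all cases $q_k\ge1/C$ for large $k$.

Since $r_k\to0$, (3.3) now forces $c_k\le Cr_k$ for large $k$. Finally,
$$\|H_ku_k\|\le q_k\|H_k\|^{1/2}\le q_k(q_k+\mu_k),$$
so $q_k\le c_k(q_k+\mu_k)$. As $c_k\to0$, this completes (3.7). ∎

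**Theorem 3.4.** *Let $m<\infty$, and suppose that $\|y_j\|^2\le My_j^Ts_j$ for some $M$ and all accepted pairs. Then Algorithm 1 converges. In particular, it converges if $F$ is cocoercive.*

*Proof.* Suppose that it fails, and let $\theta=1/(1+mM)$. By (2.4), $H_{i,j}\succeq\theta I$ whenever $0\le j-i\le m$.

Let $k$ be large, $i=k-m$ and $i\le j\le k$. The matrix $H_j$ is obtained from $H_{j-m,i}\succeq\theta I$ by applying $U_i,\dots,U_{j-1}$. Each $U_l$ preserves the order $\succeq$ and satisfies $U_l(\theta H)\succeq\theta U_l(H)$. Hence $H_j\succeq\theta H_{i,j}$, and so $q_{i,j}\le Cq_j$.

Applying (3.6) $m$ times, starting from $\mu_{i,i}\le1$, we get $\mu_k\le C(1+\sum_{j=k-m}^kq_j)$. Insert this in (3.7) and move the term $q_k$ to the left. For large $k$ this gives
$$q_k\le Cr_k\Big(1+\sum_{j=k-m}^{k-1}q_j\Big).$$
Since $r_k\to0$, it follows first that $\{q_k\}$ is bounded and then that $q_k\to0$. This contradicts (3.7). ∎

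The theorem shows that, for finite $m$, it suffices to test $y_k^Ts_k>\epsilon\|y_k\|^2$, as is done in [3] for minimization. This test does not bound $H_k$. If (1.3) holds and $\epsilon<1/M$, it rejects no pair of positive curvature.

**Corollary 3.5.** *If $n\le2$ and $m<\infty$, Algorithm 1 converges.*

*Proof.* For $n=1$ the map is cocoercive. Let $n=2$ and suppose that the algorithm fails. For a large accepted index $j$, put $a=y_j^Ts_j/\|s_j\|^2\le L$ and $v=H_{j+1}u_{j+1}/\|H_{j+1}u_{j+1}\|$. By (2.1) and (3.5), $\|H_{j+1}u_{j+1}\|\ge q_{j+1}^2\ge1/(2a)$. Since $H_{j+1}y_j=s_j$, we have
$$|\langle y_j,v\rangle|\le2a\|s_j\|,\qquad |\langle y_j,w_j\rangle|=a\|s_j\|.$$
Also $|\langle v,w_j\rangle|\le c_{j+1}+Cr_j\to0$. So $v,w_j$ form an almost orthonormal basis of $R^2$, and $\|y_j\|\le Ca\|s_j\|$. Therefore $\|y_j\|^2/y_j^Ts_j$ is bounded over the accepted pairs, and Theorem 3.4 gives a contradiction. ∎

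**Theorem 3.6.** *Let $m=\infty$. Suppose that some solution $\bar x$ satisfies $\langle F(x),x-\bar x\rangle>0$ whenever $F(x)\ne0$. Then Algorithm 1 converges. In particular, it converges if $F$ is strictly monotone or cocoercive.*

*Proof.* Suppose that it fails. By Lemma 3.3, the points $z_k$ lie in a compact set on which $F$ has no zero. Hence $\langle w_k,z_k-\bar x\rangle\ge1/C$. Then (3.1) gives $\sum\|s_k\|<\infty$, and (3.5) gives $\sum r_k^2<\infty$.

Since $i(k)=0$ for all $k$, (3.6) and (3.7) yield, for large $k$,
$$(1-Cr_kr_{k+1})\mu_{k+1}\le(1+Cr_k^2)\mu_k.$$
Thus $\{\mu_k\}$ is bounded. So $r_k\mu_k\to0$, which contradicts (3.7). ∎

## 4. A Counterexample

As in [4], we first prescribe a run and then find a map that produces it. Cocoercive data can be extended by passing to a nonexpansive map, see [13]. We need a version of this device that retains strict monotonicity.

**Lemma 4.1.** *Let $D\subset R^n$ be compact, with $0$ as its only accumulation point. Let $P:D\to R^n$ be cocoercive and strictly monotone on $D$. Then $P$ has a cocoercive, strictly monotone extension to $R^n$ such that $\langle P(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.*

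*Proof.* Put $\omega(x,x')=\langle P(x)-P(x'),x-x'\rangle$. For $j\ge1$, let $\Phi_j$ be the gradient of $\frac12\max\{\|x\|-1/j,0\}^2$. It is nonexpansive, and it is nonzero at only finitely many points of $D$, all isolated. By compactness, $\omega$ has a positive lower bound on the pairs of distinct points that include one of these. So there is $\theta_j\in(0,2^{-j}]$ with
$$\theta_j\|\Phi_j(x)-\Phi_j(x')\|\,\|x-x'\|\le2^{-j-1}\omega(x,x'),\qquad \forall x,x'\in D.$$
The map $\Phi=\sum\theta_j\Phi_j$ is the Lipschitz continuous gradient of a strictly convex function. Hence it is cocoercive and strictly monotone. On $D$, the map $S=P-\Phi$ satisfies
$$\langle S(x)-S(x'),x-x'\rangle\ge\tfrac12\omega(x,x'),\qquad \|S(x)-S(x')\|\le\tfrac32\|P(x)-P(x')\|.$$
So $S$ satisfies (1.3) on $D$ for some $M$. Equivalently, $I-(2/M)S$ is nonexpansive on $D$.

By Kirszbraun's theorem [7], a nonexpansive map from a subset of $R^n$ into $R^n$ has a nonexpansive extension to $R^n$. This extends $S$ to a cocoercive map. Then $S+\Phi$ is the required extension, since
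$$\langle S(x)+\Phi(x),x\rangle\ge\langle S(0),x\rangle+\theta_1(\|x\|-1)\|x\|.\qquad ∎$$

**Theorem 4.2.** *Let $2\le m<\infty$, $n\ge3$ and $\beta,\sigma\in(0,1)$. There are a Lipschitz continuous, strictly monotone map $F:R^n\to R^n$ having a zero, and a point $x_0$, for which the unmodified Algorithm 1 generates an infinite sequence with*
$$y_k^Ts_k>0\ \text{ for all }k,\qquad x_k\to0,\qquad \|F(0)\|=1.$$
*The map can be taken as the sum of a cocoercive map and a skew-symmetric linear map of arbitrarily small norm.*

*Proof.* It suffices to treat $n=3$. In higher dimensions, let $F$ act as the identity on the remaining coordinates and start them at zero. We write $e_1,e_2,e_3$ for the unit vectors and $x^{(l)}$ for the coordinates of $x$. We shall make $H_k$ almost of rank one, with dominant direction close to $e_3$, while the residual tends to $e_1$.

Fix $\lambda,\gamma,\kappa>0$ such that
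$$\beta<\sigma\gamma<1-\lambda,\qquad \sigma\big(1+\kappa^2(1+\gamma)^2\big)<1. \tag{4.1}$$
Here $\kappa$ may be arbitrarily small. Let $t\le1/2$ and $\eta$ be positive integer powers of $\beta$. We take $t$ sufficiently small, and then $\eta$ sufficiently small in terms of $t$. Constants in $O(\cdot)$ do not depend on $t$, $\eta$ or the indices. Constants $C_t$ may depend on $t$ and $m$, but not on $\eta$ or the indices.

*Step 1. The directions of the secant pairs.* Put
$$\xi_0=(\lambda-1)t,\qquad \xi_j=\lambda t^j\ \ (j\ge1),\qquad \Delta_j=\xi_j-\xi_{j+1}.$$
Then $\Delta_0=-t$ and $\Delta_j=\lambda(1-t)t^j$ for $j\ge1$. So $|\Delta_j|$ decreases, and $|\xi_l|\le2|\Delta_j|$ for $l\ge j$. Define
$$\delta_1=t^3,\qquad \delta_l=t\ \ (2\le l<m),\qquad \delta_l=t\,\delta_{l-m+1}\frac{\Delta_{l-m+1}}{\Delta_{l-m}}\ \ (l\ge m).$$
This recursion is well defined because $m\ge2$. By induction, $0<|\delta_l|\le t$ and
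$$\prod_{l=i(k)+1}^{k-1}\delta_l=-t^k\Delta_{i(k)},\qquad k\ge2. \tag{4.2}$$
For $j\ge0$, put
$$a_j=\gamma^{-1/2}\eta\,t^{3j}|\Delta_j|,\qquad b_j=-\sum_{l>j}(1-\delta_l)a_l,$$
$$\hat s_j=(1,\ a_j-b_j,\ \xi_j)^T,\qquad \hat y_j=(b_j,\ 1,\ 0)^T.$$
We have $\hat y_j^T\hat s_j=a_j$, $\ 8\le a_j/a_{j+1}\le C_t$ and $|b_j|\le a_j$. For small $\eta$, we also have $a_j\le t^{2j+3}$.

The secant pairs will be
$$s_j=-\ell_j\hat s_j,\qquad y_j=-\kappa\ell_j\hat y_j,\qquad \ell_j>0. \tag{4.3}$$
They satisfy $y_j^Ts_j=\kappa\ell_j^2a_j>0$. The matrices $H_k$ formed from them do not depend on the numbers $\ell_j$. The steplengths will be the following powers of $\beta$:
$$\alpha_0=1,\qquad \alpha_1=\gamma a_0^2=\eta^2t^2,\qquad \alpha_k=\gamma a_{i(k)}^2/\Delta_{i(k)}^2=\eta^2t^{6i(k)}\ \ (k\ge2).$$

*Step 2. The matrices.* We claim that, for small $\eta$,
$$\alpha_kH_k=\gamma f_kf_k^T+O(t^{2k+1}),\qquad k\ge1, \tag{4.4}$$
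where $f_1=(1,0,\xi_0)^T$ and $f_k=(t^k,\ 0,\ -1+O(t))^T$ for $k\ge2$.

Fix $k\ge1$, and put $i=i(k)$ and $W=V_i\cdots V_{k-1}$, where $V_j=I-\hat y_j\hat s_j^T/a_j$. For $x\in R^3$, let $\zeta_j=\hat s_j^TV_{j+1}\cdots V_{k-1}x$. Then
$$x^TH_kx=\|Wx\|^2+\sum_{j=i}^{k-1}\frac{\zeta_j^2}{\kappa a_j},\qquad Wx=x-\sum_{j=i}^{k-1}\frac{\zeta_j}{a_j}\hat y_j,\qquad \zeta_j=\hat s_j^Tx-\sum_{l=j+1}^{k-1}\frac{\hat s_j^T\hat y_l}{a_l}\zeta_l.$$
In the last sum, $|\hat s_j^T\hat y_l|\le3a_j\le C_ta_l$. As there are at most $m$ indices, $|\zeta_j|\le C_t\|x\|$. Since $|b_j|\le a_j$, the first and third coordinates of $Wx$ are also bounded by $C_t\|x\|$. Consequently,
$$H_k=vv^T+E,\qquad v=-W^Te_2,\qquad \|E\|\le C_t/a_i.$$
Moreover, $\alpha_k\|E\|\le C_t\eta t^{2i}$. Since $i\ge k-m$, a single choice of $\eta$ makes this at most $t^{2k+1}$ for all $k$.

To compute $v$, let $v_l=-V_l^T\cdots V_i^Te_2$ and $\pi_l=v_l^{(1)}$, so that $v=v_{k-1}$. We have $v_i=\hat s_i/a_i-e_2$. Also $\hat y_l^Tv_l=0$, that is, $v_l^{(2)}=-b_l\pi_l$. Hence for $l>i$,
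$$\hat y_l^Tv_{l-1}=(b_l-b_{l-1})\pi_{l-1}=(1-\delta_l)a_l\pi_{l-1}.$$
It follows that
$$v_l=v_{l-1}-(1-\delta_l)\pi_{l-1}\hat s_l,\qquad \pi_l=\delta_l\pi_{l-1}.$$
For $k=1$, we get $a_0v=(1,-b_0,\xi_0)^T=f_1+O(t^3)$. For $k\ge2$, (4.2) gives $v^{(1)}=-t^k\Delta_i/a_i$. Summation by parts and the bound $|\pi_l|\le t^{l-i}/a_i$ give
$$v^{(3)}=\sum_{l=i}^{k-2}\pi_l\Delta_l+\pi_{k-1}\xi_{k-1}=\frac{\Delta_i}{a_i}(1+O(t)).$$
As $|b_{k-1}|\le t^{2k+1}$, we obtain $-(a_i/\Delta_i)v=f_k+O(t^{2k+1})$ with $f_k$ of the stated form. This proves (4.4).

*Step 3. The points.* Let $\bar\ell_0=1$, $\bar\ell_1=\gamma$ and $\bar\ell_k=\gamma(1-\lambda)t^{2k}$ for $k\ge2$. The set $\Lambda=\prod_k[\bar\ell_k/2,2\bar\ell_k]$ is convex and compact in the Banach space of summable sequences. For $\ell\in\Lambda$, define
$$x_k=\sum_{j\ge k}\ell_j\hat s_j,\qquad g_k=e_1+\kappa\sum_{j\ge k}\ell_j\hat y_j,\qquad p_k=\alpha_kH_kg_k,\qquad z_k=x_k-p_k.$$
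Then (4.3) holds and $g_k=(1+O(t^{2k+3}),\,O(1),\,0)^T$. By (4.4), uniformly on $\Lambda$,
$$p_0=g_0,\qquad p_1=\gamma f_1+O(t^3),\qquad p_k=\gamma t^kf_k+O(t^{2k+1})\ \ (k\ge2). \tag{4.5}$$
Let $T(\ell)_k=\langle\hat s_k,p_k\rangle/\|\hat s_k\|^2$. From (4.5),
$$T(\ell)_0=1+O(t^2),\qquad T(\ell)_1=\gamma+O(t^2),\qquad T(\ell)_k=\bar\ell_k(1+O(t))\ \ (k\ge2).$$
For small $t$, therefore, $T$ maps $\Lambda$ into itself. It is continuous, since its coordinates are continuous and dominated by a summable sequence. By Schauder's theorem it has a fixed point $\ell$, which we use from now on. Thus
$$x_{k+1}=x_k-\frac{\langle\hat s_k,x_k-z_k\rangle}{\|\hat s_k\|^2}\hat s_k. \tag{4.6}$$

The numbers $x_k^{(1)}$ decrease strictly to zero, and
$$x_k=x_k^{(1)}(e_1+O(t)),\qquad z_0=(\gamma,\,-\kappa(1+\gamma),\,0)^T+O(t),\qquad z_k=\gamma t^ke_3+O(t^{k+1})\ \ (k\ge1). \tag{4.7}$$
For $z_0$, use $x_0=(1+\gamma)e_1+O(t)$ and $g_0=e_1+\kappa(1+\gamma)e_2+O(t)$. For $z_1=x_2+\ell_1\hat s_1-p_1$, use $\ell_1=\gamma+O(t^2)$ and $\xi_1-\xi_0=t$. For $k\ge2$, use (4.5) and $x_k=O(t^{2k})$.

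For small $t$, the points $0$, $x_k$, $z_k$ $(k\ge0)$ are therefore distinct. They form a compact set $D$ whose only accumulation point is $0$.

*Step 4. The map.* Let $Kx=\kappa(-x^{(2)},x^{(1)},0)^T$. Let $\psi:R\to R$ be the continuous function that vanishes on $(-\infty,0]$, has slope $\kappa a_j$ on $[x_{j+1}^{(1)},x_j^{(1)}]$, and is constant beyond $x_0^{(1)}$. Put
$$F_0(x)=e_1+Kx+\psi(x^{(1)})e_1.$$
Since $\kappa\hat y_j-K\hat s_j=\kappa a_je_1$, we have $F_0(x_k)=g_k$. At the points $z_k$ we prescribe the values
$$h_0=\big(1+\kappa^2(1+\gamma)\big)\hat s_0,\qquad h_k=(1-\xi_k)\hat s_k\ \ (k\ge1).$$
Define $G$ on $D$ by $G(0)=G(x_k)=0$ and $G(z_k)=h_k-F_0(z_k)$. By (4.7), the identity $Ke_3=0$, and the bound $\kappa t^3$ on the slopes of $\psi$,
$$G(z_0)=-\kappa\gamma e_2+O(t),\qquad G(z_k)=\lambda t^k(e_3-e_1)+O(t^{k+1})\ \ (k\ge1).$$

We check that $G$ is cocoercive on $D$. Put $\omega(z,x)=\langle G(z)-G(x),z-x\rangle$. Only pairs containing some $z_k$ need attention, and there are three cases.

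(a) Let $z=z_0$ and $x\ne z_0$. Then $x=O(1)$, $x^{(2)}=O(t)$ and $G(x)=O(t)$. So $\omega(z,x)=\kappa^2\gamma(1+\gamma)+O(t)$, while $G(z)-G(x)=O(1)$.

(b) Let $z=z_k$ with $k\ge1$, and let $x=0$ or $x=z_j$ with $j>k$. Then $x$ and $G(x)$ are $O(t^{k+1})$. So $\omega(z,x)=\lambda\gamma t^{2k}(1+O(t))$, while $G(z)-G(x)=O(t^k)$.

(c) Let $z=z_k$ with $k\ge1$, and let $x=x_j$. Then $\langle G(z_k),x_j\rangle=\lambda t^kx_j^{(1)}(-1+O(t))<0$. So $\omega(z_k,x_j)\ge\omega(z_k,0)$, and (b) applies because $G(x_j)=G(0)$.

Thus, for small $t$, $G$ is cocoercive on $D$, and $\omega>0$ on all these pairs.

The map $x\mapsto\psi(x^{(1)})e_1$ is cocoercive, and it is strictly monotone on $\{0,x_0,x_1,\dots\}$. A sum of two cocoercive maps is cocoercive. Hence $P(x)=\psi(x^{(1)})e_1+G(x)$ satisfies the hypotheses of Lemma 4.1. Extend it by that lemma, and set
$$F(x)=e_1+Kx+P(x).$$
This map is Lipschitz continuous and strictly monotone, and $\|K\|=\kappa$. Since $\langle F(x),x\rangle>0$ on a large sphere, $F$ has a zero by Brouwer's theorem. By construction,
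$$F(x_k)=g_k,\qquad F(z_k)=h_k,\qquad F(0)=e_1.$$

*Step 5. The run.* Suppose that the algorithm has generated $x_0,\dots,x_k$. All earlier pairs are accepted, so $d_k=-H_kg_k=-p_k/\alpha_k$. By (4.5),
$$\frac{\langle h_k,p_k\rangle}{\|p_k\|^2}=O(t)+\begin{cases}\dfrac{1+\kappa^2(1+\gamma)}{1+\kappa^2(1+\gamma)^2},&k=0,\\[2mm] 1/\gamma,&k=1,\\ (1-\lambda)/\gamma,&k\ge2.\end{cases}$$
By (4.1), this exceeds $\sigma$ for small $t$. So $\alpha_k$ satisfies (2.2).

For $k=0$ there is no larger trial value. For $k\ge1$, a larger trial value has the form $\theta\alpha_k$ with $\theta\ge1/\beta$. Monotonicity, (4.5) and (4.1) give
$$\langle F(x_k-\theta p_k),p_k\rangle\le\langle g_k,p_k\rangle=\big(1/\gamma+O(t)\big)\|p_k\|^2<\sigma\theta\|p_k\|^2,$$
so this value violates (2.2). The line search therefore returns $z_k$.

Since $h_k$ is a positive multiple of $\hat s_k$, (2.3) and (4.6) show that the next iterate is $x_{k+1}$. By induction the algorithm generates the whole sequence, and $x_k\to0$. ∎

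**Remark.** The example also bears on the cautious method. The ratios $y_k^Ts_k/\|s_k\|^2=\kappa a_k/\|\hat s_k\|^2$ are bounded below by a geometric sequence. So on this fixed problem, the method of [16] with a small threshold $\epsilon$ follows the run above for at least a constant times $\log(1/\epsilon)$ iterations, with $\|F(x_k)\|\ge1/2$ throughout. Hence a bound such as (3.4), which is independent of $\epsilon$, cannot hold for any finite $m\ge2$.

## 5. Conclusions

We have studied the L-BFGS projection method, built from the identity and the most recent pairs, on solvable Lipschitz continuous monotone equations. Among finite memories, the cautious rule can be removed for all such equations in $R^n$ if and only if $m=1$ or $n\le2$. The value $m=1$ is the one used in the experiments of [16].

For cocoercive maps, and so for symmetric equations, the rule is unnecessary for every memory. Adding a skew-symmetric linear term can destroy this property. This gives a precise form to the suggestion in [16] that L-BFGS prefers symmetric equations, although it does not account for the iteration counts reported there. The failure also depends on discarding old pairs, since the full memory method solves the same examples.

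We have not settled whether the full memory method converges without the hypothesis of Theorem 3.6. Nor have we treated scaled initial matrices, or decided whether the map in Theorem 4.2 can be chosen smooth.
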